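# Simple minimax estimators of local false discovery rates given positively dependent p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg procedure controls the false discovery rate under positive dependence without adjustment. This paper proves that no analogous theorem exists for the local false discovery rate (LFDR) and determines what can be guaranteed instead. Every method that estimates the LFDR consistently under independence, however small its nominal level, ends its list with a false discovery with probability arbitrarily close to 1 in some positively dependent model with uniform null p-values and monotone LFDRs. More generally, among methods that under independence make a fraction $\gamma$ of the discoveries of a level-$\lambda$ oracle, the minimax value of the expected largest LFDR is exactly $\min\{1,\lambda/(1-\gamma)\}$. It is attained by evaluating a tail-area estimate at a multiple of the rank, with a guarantee that holds for every number of hypotheses. Letting the data choose the multiple costs a logarithmic factor, which is also unavoidable. For normal statistics with common correlation $\rho$, consistency inflates small error rates by a factor of exactly $2/(2-\rho)$ in the limit of many tests. For general nonnegative correlations the factor is unbounded.

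## 1 Introduction

Two kinds of guarantee have been sought for the discoveries of a multiple comparison procedure. The first concerns the list as a whole. The procedure of Benjamini and Hochberg (1995), abbreviated BH, controls the false discovery rate (FDR), and it owes much of its use to the theorem of Benjamini and Yekutieli (2001) that positive dependence leaves that control intact. The second concerns each discovery and is expressed by the local false discovery rate (LFDR) of empirical Bayes theory (Efron, 2010).

Bickel (2011) sought LFDR estimators as automatic as BH and applicable to very few p-values. He proposed estimating the LFDR at rank $r$ by the tail-area estimate at rank $2r$, and he proved asymptotic conservatism under independence and a skewness condition. Soloff et al. (2024) obtained a finite-sample guarantee for a consistent method, again under independence. This paper asks how much of that guarantee any method can keep under the dependence that BH tolerates. Consistency turns out to be impossible, and multiplying the rank turns out to be a minimax substitute for it.

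A precise statement needs some notation. Let $A_i=0$ if the $i$th of $N$ null hypotheses is true and $A_i=1$ otherwise. The vector $A$ is random, and $\pi_0=N^{-1}\sum_i\Pr(A_i=0)$. The p-values $P=(P_1,\dots,P_N)$ almost surely have no ties. The LFDR is
$$L_i=\Pr(A_i=0\mid P).$$
If the pairs $(A_i,P_i)$ are IID, with uniform null p-values and marginal density $f$, then $L_i=\pi_0/f(P_i)\le 1/f(P_i)$.

A *rule* selects hypotheses for rejection on the basis of $P$, possibly with independent randomization. Its *boundary FDR* (bFDR) is the probability that it makes a discovery and that the discovery with the largest p-value is false (Xiang et al., 2026). When the LFDRs are ordered like the p-values,
$$\mathrm{bFDR}=E\Big(\max_{i\text{ rejected}}L_i\Big),$$
with the empty maximum equal to 0. The *support line* rule of level $q$ rejects the $K$ smallest p-values, where $K$ is the last maximizer of $k-NP_{(k)}/q$ over $k=0,\dots,N$ and $P_{(0)}=0$. Its bFDR is $\pi_0q$ given independence and uniform null p-values (Soloff et al., 2024).

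Previous work on dependence concerns particular rules. The support line controls the bFDR under positive dependence if $N=2$ (Mostow et al., 2026). In the closest earlier work, Li et al. (2027) found its exact worst-case bFDR for every $N$ and showed that this can tend to 1. They also showed that conservative null p-values alone can have the same effect. Zhang et al. (2026) control the bFDR under arbitrary dependence by requiring the last discovery to pass a closed test, as in family-wise error control. Those results leave open whether some other rule combines validity under positive dependence with the power of LFDR estimation.

Section 2 introduces the estimators and their finite-sample guarantees. Section 3 gives the main results, which are lower bounds for all rules. Section 4 treats correlated normal statistics, and Section 5 discusses interpretation and limitations. The longer proofs are in Appendix A.

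## 2 Estimation of local false discovery rates

### 2.1 Additional notation

Let $L_{(r)}$ be the LFDR of the hypothesis with p-value $P_{(r)}$, and let $L_{(0)}=0$. The numbers of all p-values and of null p-values in $[0,t]$ are $N_+(t)$ and $N_0(t)$. A set is *increasing* if raising coordinates never leads out of it. The conditions are these:

- **(C1)** If $A_i=0$, then $\Pr(P_i\le u\mid A)\le u$ for all $u\in[0,1]$.
- **(C2)** If $A_i=0$, then $\Pr(P\in\mathcal E\mid A,P_i=u)$ is nondecreasing in $u$ for every increasing Borel set $\mathcal E$.
- **(C3)** $L_{(1)}\le\dots\le L_{(N)}$ almost surely.

Conditions (C1) and (C2) are the usual ones for BH, and (C2) is known as positive regression dependence. Condition (C3) says that a smaller p-value is never weaker evidence. It holds if the pairs are IID given a latent variable $W$ and $\varphi_w(p)=\Pr(A_i=0\mid P_i=p,W=w)$ is nondecreasing in $p$, because then $L_i=E(\varphi_W(P_i)\mid P)$.

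BH at level $\lambda$ rejects the $B(\lambda)$ smallest p-values, where $B(\lambda)=\max\{s\ge0:P_{(s)}\le\lambda s/N\}$. Two published results will be used.

- Under (C1) and (C2), the FDR of BH given $A$ is at most $\lambda/N$ times the number of true null hypotheses (Benjamini and Yekutieli, 2001, Theorem 1.2; see also Blanchard and Roquain, 2008).
- If one p-value is uniform and the others are fixed, it equals the support line threshold $P_{(K)}$ with probability at most $q/N$ (Soloff et al., 2024, Lemma 2).

### 2.2 Conservative LFDR estimation

For $\gamma\in(0,1)$, the LFDR at rank $r$ will be estimated by either of
$$\widehat\varphi_\gamma(r)=1\wedge\min_{s:\;r-1\le\gamma s}\frac{NP_{(s)}}{(1-\gamma)s},\qquad \widehat\varphi_*(r)=1\wedge\min_{s\ge r}\frac{NP_{(s)}}{s-r+1},$$
where $s$ ranges over $1,\dots,N$ and an empty minimum is infinite. Both are nondecreasing in $r$.

The first is the BH-adjusted p-value at about $1/\gamma$ times the rank, divided by $1-\gamma$. The idea of multiplying the rank is due to Bickel (2011); see also Bickel and Rahal (2021). The second is $\inf_\gamma\widehat\varphi_\gamma$ and so has no tuning parameter.

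For $q\in(0,1)$, *the rule $\widehat\varphi\le q$* rejects the hypotheses with estimates of at most $q$. The number rejected by $\widehat\varphi_*\le q$ is a Simes-type lower confidence bound on the number of false null hypotheses (cf. Goeman et al., 2019).

**Theorem 1.** *Assume (C1)–(C3). For every $N\ge1$ and $q\in(0,1)$:*

*(a) the rule $\widehat\varphi_\gamma\le q$ has $\mathrm{bFDR}\le\pi_0q$;*

*(b) the rule $\widehat\varphi_*\le q$ has $\mathrm{bFDR}\le q\{1+\log(1/q)\}$;*

*(c) the rule $\widehat\varphi_*\le q$ has $\mathrm{bFDR}\le\pi_0q$ if the pairs are IID and the null distribution is continuous, even if it is not uniform.*

*Proof.* Let $R$ be the number of rejections, so that the bFDR is $E(L_{(R)})$.

(a) Put $B=B((1-\gamma)q)$. If $B=0$, then $R=0$. Otherwise $R=\lfloor\gamma B\rfloor+1\le B$, and (C3) gives
$$(1-\gamma)B\,L_{(R)}\le(B-R+1)L_{(R)}\le\sum_{r\le B}L_{(r)}.\tag{1}$$
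The expectation of $(B\vee1)^{-1}\sum_{r\le B}L_{(r)}$ is the FDR of BH, which is at most $\pi_0(1-\gamma)q$.

(b) If $R\ge1$, let $s\ge R$ be the first rank with $NP_{(s)}\le q(s-R+1)$, and let $Y$ be the proportion of true null hypotheses among ranks $R,\dots,s$. Put $Y=0$ if $R=0$. By (C3), $L_{(R)}\le E(Y\mid P)$.

Let $S=\min_{i:A_i=0}NP_i/N_0(P_i)$. Since $N_0(t)\le Nt/S$ for all $t$, it follows that $Y\le1\wedge(q/S)$. The FDR bound for BH, applied to the null p-values alone, gives $\Pr(S\le x)\le x$. Therefore, as in the FDR-linking argument of Su (2018),
$$E(Y)\le\int_0^1\{1\wedge(q/y)\}\,dy=q\{1+\log(1/q)\}.$$

(c) Let $F_0$ be the null distribution function. The values $P_i'=F_0(P_i)\le P_i$ are uniform under the null hypothesis and keep the weak order of the p-values. Let $K$ be their support line count at level $q$. If $R>K$, the rank $s$ of part (b) also exceeds $K$, so
$$R-1\le s-NP'_{(s)}/q<K-NP'_{(K)}/q\le K,$$
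a contradiction. Hence
$$E(L_{(R)})\le E(L_{(K)})\le\sum_i\Pr(A_i=0,\,P_i'=P'_{(K)})\le\pi_0q.\qquad\square$$

Twice the maximum-likelihood estimate of Bickel (2011), $NP_{(2r)}/(2r)\wedge1$, is never less than $\widehat\varphi_{1/2}(r)$. Doubling that estimate therefore gives a guarantee for every $N$ without independence or a skewness condition.

## 3 Limits of local false discovery rate estimation

### 3.1 Efficiency

Since a rule can control the bFDR by rejecting nothing, lower bounds need a requirement on power. The requirement used here refers only to large independent samples.

A rule, defined for every $N$, has *efficiency $\gamma$ at $\lambda$* if its number $R$ of rejections satisfies
$$R/N\ge\gamma\Pr\{f(P_1)>1/\lambda\}-o_P(1)$$
whenever the p-values are IID with a nonincreasing density $f$. The benchmark is an oracle that knows $f$, replaces $\pi_0$ by 1, and rejects when the resulting LFDR is below $\lambda$.

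Efficiency $\gamma$ at $\lambda$ implies efficiency $\gamma$ at every smaller level. Thresholding any consistent estimator of $1/f(P_i)$ or $\pi_0/f(P_i)$ at $\lambda$ gives efficiency 1 at $\lambda$. So does the support line of level $\lambda$, by the Glivenko–Cantelli theorem.

**Lemma 2.** *The rule $\widehat\varphi_\gamma\le q$ has efficiency $\gamma$ at $(1-\gamma)q$. The rule $\widehat\varphi_*\le q$ has efficiency $1-\lambda/q$ at every $\lambda<q$.*

*Proof.* Let $\lambda=(1-\gamma)q$ and $\tau=\sup\{t:f(t)>1/\lambda\}$. There is nothing to prove if that set is empty. Otherwise $\Pr(P_1\le\tau)>\tau/\lambda$. With probability tending to 1, therefore, $N_+(\tau)\ge N\tau/\lambda$, which implies $B(\lambda)\ge N_+(\tau)$. Now use $R\ge\gamma B(\lambda)$ and $\widehat\varphi_*\le\widehat\varphi_\gamma$. $\square$

### 3.2 Minimax bounds

A *model* will mean a distribution of an infinite sequence of pairs $(A_i,P_i)$, of which the first $N$ are used. The *worst-case bFDR* of a rule over a class of models is the supremum over the class of $\limsup_{N\to\infty}\mathrm{bFDR}$. The lower bounds below also hold with $\liminf$.

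A *uniform one-factor model* satisfies (C1)–(C3) for every $N$ and has three further properties. The $A_i$ are IID and independent of a real latent variable $W$. The pairs are IID given $W$. Each null p-value is exactly uniform given $A$.

**Theorem 3.** *Let $\gamma,\lambda,q\in(0,1)$.*

*(a) Over the models satisfying (C1)–(C3), the least worst-case bFDR of a rule with efficiency $\gamma$ at $\lambda$ is*
$$\min\{1,\ \lambda/(1-\gamma)\}.$$
*When this is below 1, it is attained by $\widehat\varphi_\gamma\le\lambda/(1-\gamma)$.*

*(b) Over uniform one-factor models, every rule with efficiency $\gamma$ at $\lambda$ has worst-case bFDR at least*
$$1-\prod_{j=0}^\infty(1-\lambda\gamma^j)\ \ge\ 1-e^{-\lambda/(1-\gamma)}.$$

*(c) Over uniform one-factor models, every rule with efficiency $1-\lambda/q$ at all $\lambda<q$ has worst-case bFDR at least $q\{0.42+\log(1/q)\}$.*

*The lower bounds persist if $\pi_0$ is required to exceed any given constant below 1.*

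The lower bound in (a) uses independent, conservative p-values. Together with Theorem 1(c), it shows that under independence $\widehat\varphi_*$ is optimal for all $\gamma$ at once.

Part (b) shows that dependence alone imposes nearly the same cost. For example, where (a) gives $0.1$, part (b) gives at least $0.095$. Part (c) shows that under dependence the logarithm in Theorem 1(b) cannot be removed by any equally powerful rule. Letting $\gamma\to1$ in (b) yields the impossibility result.

**Corollary 4.** *If a rule has efficiency 1 at some $\lambda>0$, its worst-case bFDR over uniform one-factor models is 1.*

The idea of the proof is as follows. The factor selects one of several nested intervals $(0,\tau_j]$. Given the factor, the p-values are an independent sample from a decreasing density that is high and flat on that interval. An efficient rule must then reach into the last part of the interval, which is occupied by true null hypotheses. Those last parts are disjoint for different values of the factor, so the null p-values can remain uniform overall while the error probabilities add. Li et al. (2027) likewise place the non-null p-values just below the null ones. Here each sample must also have the distribution of an ordinary independent sample, which is what makes the bound apply to every rule.

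### 3.3 Marginal LFDRs

Bickel (2011) and Efron (2010) condition on a single statistic, which gives $\varphi(p)=\Pr(A_i=0\mid P_i=p)$. Under dependence, $\varphi(P_i)$ may differ from $L_i$. The same constant nonetheless applies.

**Proposition 5.** *Consider the models in which the pairs are identically distributed, $\Pr(P_i\le u\mid A_i=0)\le u$, the function $\varphi$ is nondecreasing, and $\Pr(P\in\mathcal E\mid P_i=u)$ is nondecreasing in $u$ for every $i$ and every increasing Borel set $\mathcal E$. For every $N$, the rule $\widehat\varphi_\gamma\le q$ satisfies*
$$E\Big(\max_{i\text{ rejected}}\varphi(P_i)\Big)\le\pi_0q.$$
*For any rules with efficiency $\gamma$ at $\lambda$, the worst-case value of that expectation is at least $\{1-o(1)\}\lambda/(1-\gamma)$ as $\lambda\to0$, even with uniform null p-values.*

## 4 Application to correlated normal statistics

The standard example of (C2) is one-sided testing with nonnegatively correlated normal statistics. Let $\psi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density, let $\psi=\psi_1$, and let $\Psi$ be the standard normal upper-tail function. Fix $0<\rho_0\le\rho_1<1$, and write $b_a=\sqrt{\rho_a}$ and $\sigma_a=\sqrt{1-\rho_a}$. Let
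$$P_i=\Psi(T_i),\qquad T_i=\theta_i+b_{A_i}W+\sigma_{A_i}\varepsilon_i,\tag{2}$$
where $W,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables. Independently of them, the pairs $(A_i,\theta_i)$ are IID with $0<\pi_0<1$. The mean $\theta_i$ is 0 if $A_i=0$ and otherwise has a distribution $G$ on $(0,\infty)$. Worst cases in this section are over $\pi_0$ and $G$.

Conditions (C1) and (C2) hold in (2) (Benjamini and Yekutieli, 2001, Section 3.1). If $\rho_0=\rho_1$, the statistics are equicorrelated, and (C3) also holds because the normal location family has a monotone likelihood ratio.

**Theorem 6.** *(a) Suppose $\rho_0=\rho_1=\rho$. As $\lambda\to0$, the least worst-case bFDR of a rule with efficiency 1 at $\lambda$ is*
$$\Big\{\frac{2}{2-\rho}+o(1)\Big\}\lambda,$$
*and the support line of level $\lambda$ attains this expression. For every $\lambda<\min\{1/2,\sqrt{1-\rho}\}$, its worst-case bFDR is at most $\lambda/\sqrt{1-\rho}$.*

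*(b) For $\rho_0\le\rho_1$, any rules with efficiency 1 at $\lambda$ have worst-case bFDR at least $\{\Lambda-o(1)\}\lambda$ as $\lambda\to0$, where*
$$\Lambda=\Big(1-\frac{b_0b_1\sigma_0}{\sigma_0+\sigma_1}\Big)^{-1}.$$

Thus, at small levels, every consistent method exceeds its nominal level for some distribution of means under any positive common correlation. The inflation of the support line in that limit is less than 2. On the other hand, $\Lambda\to\infty$ as $\rho_1\to1$ and then $\rho_0\to1$. No constant correction therefore suffices for all nonnegative correlations.

## 5 Discussion

Positive dependence costs nothing for the FDR but has an unavoidable cost for the LFDR. By Theorem 1(a), the expected largest LFDR in the more significant half of a level-$\lambda$ BH list is at most $2\lambda$. By Theorem 3, no method that makes half of the oracle's discoveries has a smaller guarantee. The rank doubling of Bickel (2011), although not consistent, is in that sense optimal under the assumptions usually invoked for BH.

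A fixed $\gamma$ discards part of the list even when all of its p-values are extremely small. The estimator $\widehat\varphi_*$ avoids that because it never exceeds the Bonferroni-adjusted p-value. Thresholding it at $0.05$ keeps the expected largest LFDR below $0.05$ under independence and below $0.2$ under positive dependence.

The results have limitations.

- Like the FDR, the bFDR counts an empty list as free of error. Theorem 1 thus bounds an expectation and does not say that each estimate exceeds its LFDR.
- The finite-sample bounds rely on monotone LFDRs. Condition (C3) need not hold in (2) when $\rho_0<\rho_1$, so Theorem 6(b) concerns the probability of a false last discovery.
- The upper bounds in Theorem 6 are limits in $N$.
- For exactly uniform null p-values, the minimax value is located only between $1-e^{-q}$ and $q$, where $q=\lambda/(1-\gamma)$.

## References

Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J. R. Stat. Soc. B 57, 289–300.

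Benjamini, Y., Yekutieli, D., 2001. The control of the false discovery rate in multiple testing under dependency. Ann. Statist. 29, 1165–1188.

Bickel, D.R., 2011. Simple estimators of false discovery rates given as few as one or two p-values without strong parametric assumptions. arXiv:1106.4490.

Bickel, D.R., Rahal, A., 2021. Correcting false discovery rates for their bias toward false positives. Commun. Stat. Simul. Comput. 50, 3699–3713.

Blanchard, G., Roquain, E., 2008. Two simple sufficient conditions for FDR control. Electron. J. Stat. 2, 963–992.

Efron, B., 2010. Large-Scale Inference. Cambridge University Press.

Finner, H., Dickhaus, T., Roters, M., 2007. Dependency and false discovery rate: asymptotics. Ann. Statist. 35, 1432–1455.

Goeman, J.J., Meijer, R.J., Krebs, T.J.P., Solari, A., 2019. Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. Biometrika 106, 841–856.

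Jiang, W., Zhang, C.-H., 2009. General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist. 37, 1647–1684.

Li, C., Zhen, Z., Deng, M.-Y., 2027. A sharp crossing inequality for ordered p-values and the boundary FDR of the support line. arXiv:2612.40193.

Mostow, S., Ignatiadis, N., Xiang, D., 2026. A minimally adaptive Support Line procedure. arXiv:2611.37773.

Soloff, J.A., Xiang, D., Fithian, W., 2024. The edge of discovery: controlling the local false discovery rate at the margin. Ann. Statist. 52, 580–601.

Su, W.J., 2018. The FDR-linking theorem. arXiv:1812.08965.

Xiang, D., Soloff, J.A., Fithian, W., 2026. A frequentist local false discovery rate. Biometrika 113, asaf083.

Zhang, Y., Zhang, W., Zou, C., Ren, H., 2026. Generalized boundary FDR control under arbitrary dependence: an approach on closure principle. arXiv:2605.09953.

## Appendix A: Additional proofs

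### Two lemmas

The first lemma is a standard latent-variable criterion of the kind used by Benjamini and Yekutieli (2001).

**Lemma 7.** *Let the p-values be independent given a finite-valued $W$, each being stochastically nonincreasing in $W$. If $W$ is stochastically nonincreasing in $P_i$, then $\Pr(P\in\mathcal E\mid P_i=u)$ is nondecreasing in $u$ for every increasing Borel set $\mathcal E$.*

*Proof.* Let $\zeta(u,w)$ be the probability, given $W=w$, that $P$ lies in $\mathcal E$ after its $i$th coordinate is replaced by $u$. It is nondecreasing in $u$ and nonincreasing in $w$. The probability in question is $E\{\zeta(u,W)\mid P_i=u\}$. $\square$

**Lemma 8.** *Let $0<\nu<1$ and $1>\lambda_1>\dots>\lambda_{k+1}>\lambda_{k+2}=0$. Put*
$$h_j=\frac{\lambda_j-\lambda_{j+1}}{\nu},\qquad C_j=\prod_{l=j+1}^{k+1}(1-h_l),$$
*and assume $\lambda_j\le h_j<1$ for $1\le j\le k+1$. Suppose that, for each $j\le k$, a rule has an efficiency greater than $\lambda_{j+1}/\lambda_j$ at $\lambda_j$. Then its worst-case bFDR over uniform one-factor models is at least $\sum_{j=1}^k\lambda_jC_j$, even with $\pi_0$ restricted to any neighborhood of 1.*

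*Proof.* Fix $\epsilon>0$, and let $m>0$ be small. Put $\tau_j=m\lambda_j$, $I_0=(\tau_1,1)$, and $I_j=(\tau_{j+1},\tau_j]$ for $1\le j\le k+1$. Let $J(u)$ be the index of the interval containing $u$.

*Null p-values.* Let $W^0$ take values in $\{0,\dots,k+1\}$ with $\Pr(W^0\le j)=C_j$. Let $U$ be an independent uniform variable, and set
$$W=\max\{W^0,J(U)\}.$$
Let $g_{0j}$ be the density of $U$ given $W=j$. For $j\ge1$, the joint density of $(W,U)$ at $(j,u)$ is $C_j$ on $I_j$, is $h_jC_j$ above $I_j$, and is 0 below it. Since $I_j$ has length $m\nu h_j$,
$$\Pr(W=j)=\frac{h_jC_j}{c_j},\qquad g_{0j}=\frac{c_j}{h_j}1_{I_j}+c_j1_{(\tau_j,1)},\qquad c_j=\frac1{1+m\nu-\tau_j}.\tag{3}$$
Also $g_{00}=c_01_{I_0}$, where $c_0=1/(1-\tau_1)$.

*Non-null p-values.* Put $\pi_1=(1-\nu+\epsilon)m$ and $\pi_0=1-\pi_1$. For $1\le j\le k$, define
$$d_j=\frac{\pi_1+\pi_0m\nu c_j}{\tau_j},\qquad g_{1j}=\frac{d_j-\pi_0g_{0j}}{\pi_1}\,1_{(0,\tau_j]}.$$
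As $m\to0$, $d_j\to(1+\epsilon)/\lambda_j$ and $\pi_0c_j/h_j\to1/h_j\le1/\lambda_j$. For small $m$, therefore, $d_j>1/\lambda_j$ and $g_{1j}$ is a probability density. Let $g_{10}$ be uniform on $(0,\tau_1]$ and $g_{1,k+1}$ be uniform on $(0,\tau_{k+1}]$.

Draw the $A_i$ IID with null probability $\pi_0$, independently of $W$. Given $(A,W)$, draw the $P_i$ independently from $g_{A_iW}$.

*Conditions (C1) and (C2).* Given $A$ with $A_i=0$, the pair $(W,P_i)$ is distributed as $(W,U)$. Thus $P_i$ is uniform, and $W$ is stochastically nonincreasing in it. By Lemma 7, it remains to order the densities in $j$.

For $0\le j\le k$, the upper tail of $g_{0j}$ at $u$ equals 1 if $u\le\tau_{j+1}$ and is at least $c_j(1-u)$ otherwise. For $u>\tau_{j+1}$, the upper tail of $g_{0,j+1}$ is $c_{j+1}(1-u)$, and $c_{j+1}<c_j$. So $g_{0,j+1}$ is stochastically smaller than $g_{0j}$.

Next, $g_{1j}$ is a mixture of the uniform densities on $(0,\tau_{j+1}]$ and on $I_j$, whereas $g_{1,j+1}$ is a nonincreasing density on $(0,\tau_{j+1}]$. The uniform density on $(0,\tau_{j+1}]$ therefore lies stochastically between them. This proves (C2).

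*Condition (C3).* For $1\le j\le k$, the conditional LFDR $\varphi_j$ is 0 below $I_j$, is $\pi_0c_j/(h_jd_j)$ on $I_j$, and is 1 above $I_j$. For $j=0$ and $j=k+1$, it is constant up to some point and equals 1 afterward. It is nondecreasing in every case.

*The bFDR.* Given $W=j\in\{1,\dots,k\}$, the p-values are IID with density $d_j>1/\lambda_j$ on $(0,\tau_j]$ and a smaller constant density elsewhere. Efficiency forces $R/N$ asymptotically above
$$(\lambda_{j+1}/\lambda_j)\,d_j\tau_j=d_j\tau_{j+1},$$
which is the limit of $N_+(\tau_{j+1})/N$. With probability tending to 1, the largest rejected p-value thus exceeds $\tau_{j+1}$. Given $W$, $P$, and any randomization, that discovery is then false with probability at least $\pi_0c_j/(h_jd_j)$. By (3),
$$\liminf_{N\to\infty}\mathrm{bFDR}\ge\sum_{j=1}^k\frac{\pi_0C_j}{d_j}.$$
Let $m\to0$ and then $\epsilon\to0$. $\square$

### Proof of Theorem 3

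(a) Theorem 1(a) and Lemma 2 give the upper bound. For the lower bound, take $\beta<\gamma$, $\lambda'<\lambda$, a small $m$, and $\tau=m\lambda'$. Let the pairs be IID, with p-value density $1/\lambda'$ on $(0,\tau]$ and $(1-m)/(1-\tau)$ elsewhere. Let the LFDR be 0 on $(0,\beta\tau]$, be 1 above $\tau$, and on $(\beta\tau,\tau]$ equal
$$\ell=\min\{1,(1-m)\lambda'/(1-\beta)\}.$$
Then $\pi_0\ge1-m$. The null distribution function is piecewise linear, vanishes at $\beta\tau$, and equals $\ell(1-\beta)m/\pi_0\le\tau$ at $\tau$. Hence (C1) holds, and (C2) and (C3) are immediate.

Efficiency forces the largest rejected p-value above $\beta\tau$ with probability tending to 1, so $\liminf\mathrm{bFDR}\ge\ell$. Let $m\to0$, $\beta\to\gamma$, and $\lambda'\to\lambda$.

(b) Take $\beta<\gamma$, $\nu=1-\beta$, and $\lambda_j=\lambda\beta^{j-1}$ for $j\le k+1$. Then $h_j=\lambda_j$ for $j\le k$, and $h_{k+1}=\lambda\beta^k/(1-\beta)\to0$ as $k\to\infty$. Lemma 8 applies for large $k$. Its bound telescopes to
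$$C_k-C_0=(1-h_{k+1})\Big\{1-\prod_{j=1}^k(1-\lambda\beta^{j-1})\Big\}.$$
Let $k\to\infty$ and then $\beta\to\gamma$.

(c) Fix $0<a<q$ and $0<\delta<1<M$. For small $\nu$, start at $y_1=M$ and set
$$y_{j+1}=y_j-\nu y_j\max\{1,y_j/a\},$$
stopping at the first $y_{k+1}\le\delta$. Put $\lambda_j=\nu y_j$. For $j\le k$,
$$h_j=y_j-y_{j+1},\qquad\frac{\lambda_j}{h_j}=\min\{1,a/y_j\},\qquad1-\frac{\lambda_{j+1}}{\lambda_j}\ge\frac{\lambda_j}{a}>\frac{\lambda_j}{q}.$$
Also $h_{k+1}=y_{k+1}<1$, so Lemma 8 applies.

As $\nu\to0$, the steps $h_1,\dots,h_k$ vanish uniformly, $y_{k+1}\to\delta$, and $C_j-(1-\delta)e^{\delta-y_j}\to0$ uniformly in $j\le k$. The bound of the lemma is thus a Riemann sum converging to
$$(1-\delta)e^\delta\int_\delta^M\min\{1,a/y\}e^{-y}\,dy.$$
Letting $\delta\to0$, $M\to\infty$, and $a\to q$ gives $1-e^{-q}+qE_1(q)$, where $E_1$ is the exponential integral. The claim follows from $1-e^{-q}\ge q-q^2/2$ and $E_1(q)\ge-0.58+\log(1/q)+q-q^2/4$. $\square$

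### Proof of Proposition 5

Let $\lambda=(1-\gamma)q$ and $B=B(\lambda)$. Inequality (1) holds with $\varphi(P_{(r)})$ in place of $L_{(r)}$, so the expectation is at most
$$\frac1{1-\gamma}\sum_iE\Big(\varphi(P_i)\frac{1\{P_i\le\lambda B/N\}}{B\vee1}\Big).$$
Reweighting the distribution of $P$ by $\varphi(P_i)/\pi_0$ gives $P_i$ its null distribution and leaves the distribution of $P$ given $P_i$ unchanged. The FDR bound for BH, with $i$ as the only true null hypothesis, then bounds the $i$th expectation by $\pi_0\lambda/N$.

For the lower bound, fix $\beta<\gamma$, an integer $k$, and $M>1$. For $1\le j\le k$, put
$$\lambda_j=(1-1/M)\lambda\beta^{j-1},\qquad\tau_j=\lambda\lambda_j,\qquad\alpha_j=\lambda_jM^j.$$
Let $J(u)$ be the number of $j$ with $u\le\tau_j$. For $0\le l\le k$, let
$$Q_l=\frac{\sum_{j=0}^lM^j}{1-\sum_{j>l}\alpha_j}.$$
For small $\lambda$, the $Q_l$ increase with $l$ and are less than $1/\lambda_1$.

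Give $(W,U)$ on $\{0,\dots,k\}\times(0,1)$ a density proportional to $M^j$ if $j\le J(u)$ and to $\alpha_jQ_{J(u)}$ otherwise. The density of $U$ is $Q_{J(u)}/Z$ for a constant $Z$. Given $W$, draw the p-values IID from the conditional distribution of $U$. Given $P$, draw the $A_i$ independently with null probabilities $\varphi(P_i)=Q_0/Q_{J(P_i)}$. The null p-values are then uniform, and $\varphi$ is nondecreasing.

To verify the dependence condition, note that for $j\ge1$ the probability $\Pr(W<j\mid J(U)=l)$ is constant for $l\le j-1$ and equals $\sum_{i<j}M^i/Q_l$ for $l\ge j-1$. So $W$ is stochastically nonincreasing in $U$.

The density $f_0$ of $U$ given $W=0$ is uniform. For $j\ge1$, the density $f_j$ is nonincreasing. It equals $1/(\lambda_jZ_j)$ on $(0,\tau_j]$ and $Q_{J(u)}/Z_j$ elsewhere, where
$$Z_j=\lambda+\int_{\tau_j}^1Q_{J(u)}\,du$$
increases with $j$. Hence, for $j\ge1$, $f_{j+1}\le f_j$ above $\tau_{j+1}$, and both are constant below that point. The $f_j$ thus decrease stochastically in $j$, and Lemma 7 applies.

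As $\lambda\to0$, the constants $Z$, $Z_j$, and $Q_0$ tend to 1, so $f_j>1/\lambda$ on $(0,\tau_j]$ for small $\lambda$. Given $W=j\ge1$, efficiency forces the largest rejected p-value above $\beta\tau_j$, where $\varphi\ge Q_0/Q_j$. Since $\Pr(W=j)=\alpha_jZ_j/Z$, the limiting expectation is at least
$$\sum_{j=1}^k\frac{\alpha_jZ_jQ_0}{ZQ_j}\ge\{1-o(1)\}(1-1/M)^2\lambda\sum_{j=1}^k\beta^{j-1}.$$
Let $M,k\to\infty$ and $\beta\to\gamma$. $\square$

### Proof of Theorem 6

The proof conditions on $W$, as Finner et al. (2007) did for BH. It uses the identity
$$\psi(w)\psi_\sigma(z-bw)=\psi(z)\psi_\sigma(w-bz),\qquad b^2+\sigma^2=1.\tag{4}$$

**Lower bounds.** Since $\Lambda=2/(2-\rho)$ when $\rho_0=\rho_1=\rho$, it suffices to prove (b). Fix $\pi_0\in(0,1)$, $\kappa\in(0,\sigma_0)$, and $M>0$. Put $\pi_1=1-\pi_0$ and
$$z_0=\sqrt{\frac{2\log(1/\lambda)}{1-\kappa^2}},\qquad w_0=b_0z_0.$$

The sum of a standard exponential variable and an independent $\mathrm N(0,\sigma_1^2)$ variable has density $\eta(x)=e^{\sigma_1^2/2-x}\Psi(\sigma_1-x/\sigma_1)$. The usual bounds on Mills' ratio give
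$$(\log\eta)'(x)\ge\max\{-1,-x/\sigma_1^2\},\qquad(\log\eta)'(x)\sim-x/\sigma_1^2\quad(x\to-\infty).\tag{5}$$
For small $\lambda$, choose $d>0$ with $\pi_1\eta(-d)=\psi(\kappa z_0)$. Then $d\sim\sigma_1\kappa z_0$. Let $G$ be the standard exponential distribution shifted by $\mu=d+z_0-b_1w_0$, which tends to infinity.

Given $W=w$, the p-value density at $\Psi(z)$ is $n_w(z)+a_w(z)$, where
$$n_w(z)=\frac{\pi_0\psi_{\sigma_0}(z-b_0w)}{\psi(z)},\qquad a_w(z)=\frac{\pi_1\eta(z-b_1w-\mu)}{\psi(z)}.$$
By construction, $a_{w_0}(z_0)=1/\lambda$. Write $w=w_0+v$ with $|v|\le M$. Uniformly in such $v$ and in bounded $s$, (5) gives
$$\log\{\lambda a_w(z_0+s)\}=z_0\{s+(\kappa/\sigma_1)(s-b_1v)+o(1)\}.\tag{6}$$
By (4), $n_w\le e^{w^2/2}/\sigma_0$, so
$$\sup_z\log\{\lambda n_w(z)\}\le-(\sigma_0^2-\kappa^2)z_0^2/2+O(z_0).\tag{7}$$

Two monotonicity properties hold for these $w$ when $\lambda$ is small. First, $a_w/n_w$ is strictly increasing. Its logarithmic derivative is
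$$(\log\eta)'(z-b_1w-\mu)+(z-b_0w)/\sigma_0^2.$$
If $z\ge b_0w+1$, this is at least $-1+\sigma_0^{-2}>0$ by (5). Otherwise $\mu+b_1w-z>0$, and (5) with $\sigma_1\le\sigma_0$ bounds it below by $\{\mu+(b_1-b_0)w\}/\sigma_0^2>0$.

Second, $n_w+a_w$ is strictly increasing. Since $(\log n_w)'(z)=b_0(w-b_0z)/\sigma_0^2$, both terms increase for $z\le w/b_0$. For $z>w/b_0$,
$$(\log a_w)'\ge z-1\ge z/2,\qquad(\log n_w)'\ge-z/\sigma_0^2.$$
In that range $a_w/n_w$ is at least its value at $w/b_0=z_0+v/b_0$, which tends to infinity by (6) and (7). It eventually exceeds $2/\sigma_0^2$, which proves the claim.

Given $W=w$, the p-values are therefore IID with a continuous decreasing density and a continuous increasing LFDR. By (6) and (7), the density equals $1/\lambda$ at $\Psi(z_w)$, where
$$z_w=z_0+\frac{b_1\kappa}{\kappa+\sigma_1}v+o(1)$$
uniformly in $|v|\le M$. For fixed $\lambda$, efficiency 1 makes the largest rejected p-value at least $\Psi(z_w)-o_P(1)$. The lower limit of the conditional bFDR is then at least $\lambda n_w(z_w)$. Fatou's lemma and (4) give
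$$\liminf_{N\to\infty}\frac{\mathrm{bFDR}}{\lambda}\ge\pi_0\int_{-M}^M\psi_{\sigma_0}(w-b_0z_w)\,dv=\pi_0\int_{-M}^M\psi_{\sigma_0}(\beta v)\,dv+o(1),$$
where $\beta=1-b_0b_1\kappa/(\kappa+\sigma_1)$. Letting $M\to\infty$, $\kappa\to\sigma_0$, and $\pi_0\to1$ proves (b).

**Upper bounds.** Write $b=\sqrt\rho$ and $\sigma=\sqrt{1-\rho}$, and let $\lambda<\min\{1/2,\sigma\}$. Let $h$ and $H$ be the density and upper-tail function of $\theta_i+\sigma\varepsilon_i$, null cases included.

Given $W=w$, the p-values have the distribution function $F_w$ with $F_w(\Psi(z))=H(z-bw)$. Their LFDR $\varphi_w$ is continuous and increasing, with limit 0 at 0. Let $\tau_w\le\lambda$ be the largest maximizer of $F_w(t)-t/\lambda$. The support line threshold maximizes the empirical version of that function. By the Glivenko–Cantelli theorem, the upper limit of the conditional bFDR is at most $\varphi_w(\tau_w)$.

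On $\Omega=\{w:\tau_w>0\}$, write
$$\tau_w=\Psi(z_w),\qquad x_w=z_w-bw,\qquad\Delta_w=w-bz_w.$$
Then $z_w\ge\Psi^{-1}(\lambda)>0$, and the first-order condition is $h(x_w)=\psi(z_w)/\lambda$. By (4) and the reverse Fatou lemma,
$$\limsup_{N\to\infty}\mathrm{bFDR}\le\pi_0\lambda\int_\Omega\psi_\sigma(\Delta_w)\,dw.\tag{8}$$
It remains to show that $\Delta_w$ increases quickly enough.

First, $x_w$ is nonincreasing on $\Omega$. If $w<w'$ and $x_w<x_{w'}$, optimality at the two points would give
$$\int_{x_w}^{x_{w'}}\psi(u+bw)\,du\le\lambda\{H(x_w)-H(x_{w'})\}\le\int_{x_w}^{x_{w'}}\psi(u+bw')\,du.$$
That is impossible because $u+bw\ge z_w>0$ throughout the range of integration.

Second, define $y(x)>0$ by $h(x)=\psi(y(x))/\sigma$. Then $y$ is Lipschitz with constant $1/\sigma$ (cf. Jiang and Zhang, 2009). To see this, let $\xi=(x-\theta_i)/\sigma$, and let $\widetilde E$ denote expectation with weights proportional to $e^{-\xi^2/2}$. Differentiation gives $y\,dy/dx=\widetilde E(\xi)/\sigma$. Jensen's inequality gives
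$$e^{\{\widetilde E(\xi)\}^2/2}\le\widetilde E(e^{\xi^2/2})=e^{y^2/2},$$
so $|dy/dx|\le1/\sigma$.

With $y_w=y(x_w)$, the first-order condition becomes
$$z_w^2=y_w^2+2\log(\sigma/\lambda).\tag{9}$$
For $t>0$, let $\Omega_t=\{w\in\Omega:y_w\le t\sigma z_w\}$. If $w<w'$ lie in $\Omega_t$, then (9) and the two facts above yield
$$z_{w'}-z_w=\frac{y_w+y_{w'}}{z_w+z_{w'}}(y_{w'}-y_w)\le t(x_w-x_{w'}).$$
Since $b(w'-w)=(z_{w'}-z_w)+(x_w-x_{w'})$, it follows that
$$\Delta_{w'}-\Delta_w\ge\beta_t(w'-w),\qquad\beta_t=1-\frac{\rho t}{1+t}.$$
The image under $\Delta$ of Lebesgue measure on $\Omega_t$ therefore has density at most $1/\beta_t$.

By (9), $\Omega_{1/\sigma}=\Omega$, and direct calculation gives $\beta_{1/\sigma}=\sigma$. So (8) is at most $\pi_0\lambda/\sigma$, which proves the last claim of (a). If $\pi_0\le\sigma$, that bound is at most $\lambda$.

If instead $\pi_0>\sigma$, then $h\ge\sigma\psi_\sigma$. Since $x_w=\sigma^2z_w-b\Delta_w$,
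$$y_w\le|x_w|/\sigma+\sqrt{2\log(1/\sigma)}\le\sigma z_w+b|\Delta_w|/\sigma+\sqrt{2\log(1/\sigma)}.$$
Fix $t>1$ and $M>0$. Because $z_w\ge\Psi^{-1}(\lambda)\to\infty$, the set $\{w\in\Omega:|\Delta_w|\le M\}$ lies in $\Omega_t$ once $\lambda$ is below a constant that does not depend on $\pi_0$ or $G$. Splitting the integral in (8) at $|\Delta_w|=M$ gives
$$\limsup_{N\to\infty}\frac{\mathrm{bFDR}}{\lambda}\le\frac1{\beta_t}+\frac{2\Psi(M/\sigma)}{\sigma}.$$
As $t\to1$ and $M\to\infty$, the right side tends to $2/(2-\rho)$. $\square$
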